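# Order-Optimal Bounded-Degree Laplacians for Multi-Agent Formation with Dynamic Agent Joining and Leaving

Claude

*Autonomous unpublished manuscript*

**Abstract:** Laplacian-based formation control encodes the admissible shapes as the kernel of a positive semi-definite matrix. Existing rules for agent joining and leaving preserve this kernel but do not control the convergence rate. This paper shows that near-optimal performance can be preserved as well, for every nominal configuration and every linear maneuver family that includes translations, such as non-uniform scaling or affine maneuvers. Assume that any two agents can be linked and that a maximum can be computed over the team. A deterministic protocol then maintains a bounded-degree Laplacian $L$ of norm at most one, changing $O(\log N)$ weights per event in a team of at most $N$ agents. Every positive semi-definite Laplacian $L'$ of norm at most one and degree at most $\Delta$ that annihilates the admissible shapes satisfies $L'\preceq C\Delta L$. Thus $L$ is optimal among such designs, up to the factor $C\Delta$, for every eigenvalue and every choice of leaders at once. The constants depend only on the number of maneuver parameters.

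**Keywords:** Formation control, Open multi-agent systems, Matrix-valued Laplacian, Convergence rate.

## 1. Introduction

Linear formation maneuver control steers a team through a family of shapes that form the kernel of a graph Laplacian. Complex weights give planar similarity maneuvers (Lin et al., 2014), stress matrices give affine maneuvers (Lin et al., 2016; Zhao, 2018), and matrix-valued weights give non-uniform scaling (He and Jing, 2025). The kernel decides which shapes can be reached. The rest of the spectrum decides how quickly they are reached and how strongly noise is amplified.

In an open team, the Laplacian must be repaired whenever the membership changes. Yang et al. (2019) and Li et al. (2026) give repair rules for stress matrices. For non-uniform scaling, He and Jing (2026a) add one positive semi-definite term for each joining agent, and He and Jing (2026b) also treat departures and edge changes. These rules keep the nonzero eigenvalues positive, but allow them to approach zero. Fast sparse Laplacians have instead been obtained by centralized optimization for a fixed team (Xiao et al., 2022; Li et al., 2025).

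When the only maneuvers are translations, expander graphs provide sparsity and speed together, and they can be maintained with few changes (Pandurangan et al., 2016; Dinitz et al., 2017). Once scaling is allowed, the best possible rate depends on the geometry. A single distant agent can make every bounded-degree design slow (Section 4.2). The appropriate goal is therefore to match the best sparse design for the current configuration. The contributions of this paper are as follows.

1. For every linear shape space, one bounded-degree Laplacian dominates all normalized positive semi-definite Laplacians of degree $\Delta$ for that space, up to a factor $O(\Delta)$. No genericity is needed. With unrestricted links, it can be maintained with $O(\log N)$ weight changes per joining or leaving event in the worst case (Theorem 1 and Algorithm 1).
2. A variant uses a number of changes independent of the team size. Its convergence rate is also independent of the team size whenever the formation has bounded eccentricity, as defined in (3) (Theorem 2).
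3. A variant with short links dominates, in the same sense, all sums of short-range positive semi-definite constraints (Corollary 2).

## 2. Preliminaries and Problem Statement

### 2.1 Notation and Graph Theory

The current team is $V$, with $n=|V|$, and $p\in\mathbb R^{dn}$ stacks the positions $p_i\in\mathbb R^d$. The restriction of $p$ to $X\subseteq V$ is $p_X$. Norms are Euclidean, and $A\preceq B$ means that $B-A$ is symmetric positive semi-definite.

A symmetric block matrix $L=[L_{ij}]$, with $L_{ij}\in\mathbb R^{d\times d}$, defines a graph in which $i\ne j$ are neighbors if $L_{ij}\neq0$. The *degree* of $L$ is the largest number of neighbors of an agent. Given a set of leaders, $L_{ff}$ is the principal submatrix of the followers.

### 2.2 Linear Maneuver Families

Each agent carries a matrix $U_i=[\,I_d,\ \tilde U_i\,]\in\mathbb R^{d\times k}$. The shape space is

$$
\varPi=\{U\theta:\theta\in\mathbb R^k\},\qquad (U\theta)_i=U_i\theta. \tag{1}
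$$

For nominal positions $\tilde p_i$ and scaling axes $R\in\mathrm{SO}(d)$, non-uniform scaling corresponds to $\tilde U_i=R\,\mathrm{diag}(R^\top\tilde p_i)$ and $k=2d$. Affine maneuvers correspond to $\tilde U_i=\tilde p_i^\top\otimes I_d$. In this paper the matrices $\tilde U_i$ are arbitrary. **The letter $C$ denotes positive constants that depend only on $k$** and may change from line to line.

For $X\subseteq V$, define the seminorms

$$
\|\theta\|_X=\Big(\sum_{i\in X}\|U_i\theta\|^2\Big)^{1/2},\qquad \nu_X(\theta)=\max_{i\in X}\|U_i\theta\|,
$$

both zero if $X$ is empty.

Rates can be compared only at equal gain. For $\Delta\ge1$, we therefore consider the class

$$
\mathcal L_\Delta=\{L:\ 0\preceq L\preceq I,\ \ L\varPi=0,\ \ L\text{ has degree at most }\Delta\}. \tag{2}
$$

Since $\varPi$ contains the translations, these matrices have zero block row sums. The law $\dot p=-Lp$ thus uses only relative positions.

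The *eccentricity* $\mu\in[1,n]$ of the formation is the least number such that

$$
\|U_i\theta\|^2\le\frac{\mu}{n}\|\theta\|_V^2\qquad\text{for all }i\in V,\ \theta\in\mathbb R^k. \tag{3}
$$

For non-uniform scaling, $\mu-1$ is the largest squared deviation of a nominal coordinate from its mean, divided by the variance along that axis. Axes of zero variance are ignored. For example, every uniform rectangular grid aligned with the axes has $\mu<4$.

### 2.3 Problem Statement

The team starts empty and undergoes events $s=1,2,\dots$. In each event, one agent joins or leaves. A returning agent receives a new identity. A nonempty initial team is handled by processing its members offline as joining events. Each event may be chosen with full knowledge of the current Laplacian.

**Assumption 1.** The team size never exceeds a known number $N\ge2$. Any two agents can be linked. The agents can broadcast messages and compute a maximum over the team.

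The requirement of unrestricted links is relaxed in Corollary 2.

**Problem 1.** Maintain a Laplacian of bounded degree and gain, with kernel $\varPi$ and few weight changes per event, that is always comparable in performance to the best member of $\mathcal L_\Delta$ for the current team.

## 3. Framework for Dynamic Agent Joining and Leaving

This section introduces the local constraints, assembles them into a layered Laplacian, and then gives the protocol and its two variants.

### 3.1 Matrix-Valued Constraints

For $X\subseteq V$, define the symmetric matrix $Q_X$ by

$$
p^\top Q_Xp=\min_\theta\sum_{i\in X}\|p_i-U_i\theta\|^2. \tag{4}
$$

A minimizer is called a *best fit* on $X$. The matrix $Q_X$ is an orthogonal projector supported on $X$. It annihilates $\varPi$ and depends only on the data of the agents in $X$. In particular, $p^\top Q_Vp$ is the squared distance from $p$ to $\varPi$.

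For a nondegenerate triplet under non-uniform scaling, $Q_X$ is the joining term of He and Jing (2026a), with a particular design matrix. Sums of such projectors also appear in manifold learning (Zhang and Zha, 2004).

Put $\alpha=k4^k$. An *anchor set* of $X$ is a subset $B\subseteq X$ with $|B|\le k$ and

$$
\nu_X(\theta)^2\le\alpha\|\theta\|_B^2\qquad\text{for all }\theta. \tag{5}
$$

It is nonempty whenever $X$ is, because $U_i\neq0$. Anchor sets are a version of the barycentric spanners of Awerbuch and Kleinberg (2008). They can be found by the pivoting rule of Businger and Golub (1965).

**Lemma 1.** Every $X\subseteq V$ has an anchor set, which can be found with $O(k)$ maximum searches over $X$.

*Proof.* Among the rows of the matrices $U_i$, $i\in X$, choose $w_1,w_2,\dots$ successively. At step $a$, choose a row whose component $h_a$ orthogonal to $w_1,\dots,w_{a-1}$ is longest. Stop when all such components vanish, which happens after at most $k$ steps. Let $B$ consist of the owners of the chosen rows.

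By maximality, every row has an expansion $w=\sum_a\beta_ah_a$ with $|\beta_a|\le1$. Applied to $w_a$, this gives

$$
|h_a\theta|\le\|\theta\|_B+\sum_{a'<a}|h_{a'}\theta|.
$$

Hence $|h_a\theta|\le2^{a-1}\|\theta\|_B$, and $|w\theta|\le2^k\|\theta\|_B$ for every row. Each $U_i$ has $d\le k$ rows, so (5) follows. $\square$

We also need an expander that can grow one vertex at a time. Such graphs are known (Dinitz et al., 2017), and the following simple version suffices.

**Lemma 2.** There are absolute constants $\delta,C_0$ and a graph $H$ on $\{1,2,\dots\}$, of degree at most $\delta$, such that any vectors $z_1,\dots,z_q$ with mean $\bar z$ satisfy

$$
\sum_{x\le q}\|z_x-\bar z\|^2\le C_0\sum_{\{x,y\}\in H,\ x,y\le q}\|z_x-z_y\|^2 .
$$

*Proof.* On each set $I_a=\{2^a,\dots,2^{a+1}-1\}$, place an expander, with degree bounded above and algebraic connectivity bounded below by absolute constants (Hoory et al., 2006). Add the edges $\{x,\lfloor x/2\rfloor\}$ for $x\geq2$.

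Let $E$ be the sum on the right-hand side, and let $I_A$ be the last of these sets contained in $\{1,\dots,q\}$. For $a\le A$, let $\bar z_a$ be the mean on $I_a$. The expanders give

$$
\sum_{a\le A}\sum_{x\in I_a}\|z_x-\bar z_a\|^2=O(E).
$$

For $1\le a\le A$, put $E_a=\sum_{x\in I_a}\|z_x-z_{\lfloor x/2\rfloor}\|^2$. Then $2^a\|\bar z_a-\bar z_{a-1}\|^2\le E_a$, so

$$
2^{a/2}\|\bar z_a-\bar z_A\|\le\sum_{a<a'\le A}2^{-(a'-a)/2}\sqrt{E_{a'}} .
$$

Young's convolution inequality yields $\sum_{a\le A}2^a\|\bar z_a-\bar z_A\|^2=O(E)$.

Each remaining vertex $x\le q$ is adjacent to $\lfloor x/2\rfloor\in I_A$, and each vertex of $I_A$ is used at most twice in this way. Thus $\sum_{x\le q}\|z_x-\bar z_A\|^2=O(E)$. Replacing $\bar z_A$ by $\bar z$ cannot increase this sum. $\square$

### 3.2 Positive Semi-Definite Laplacian Construction

Let

$$
b=8k,\qquad m_j=b^j,
$$

and let $J$ be the least index with $m_J\ge N$. The construction has levels $j=0,\dots,J$, each of which selects anchor sets independently of the other levels. Repeated extraction of representative subsets is known as peeling (Agarwal et al., 2008). Here it is performed continually, a few sets per event.

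**Live sets.** A set created by level $j$ at event $s$ is *live* at events $s,\dots,s+m_j-1$. At each event, after $V$ is updated, level $j$ creates three sets in succession. Each is an anchor set of the current agents that belong to no other live set of level $j$. If no such agent remains, the new set is empty.

**Layers.** Let $T_j$ consist of the current agents that

- joined during the last $m_j$ events, or
- belong to a set created by level $j$ during the last $2m_j$ events.

Both windows include the current event. Put

$$
S_{-1}=\emptyset,\qquad S_j=T_0\cup\dots\cup T_j,\qquad \Lambda_j=S_j\setminus S_{j-1},\qquad \nu_j=\nu_{V\setminus S_j}.
$$

A live set of level $j$ is *active* if it is nonempty and contained in the layer $\Lambda_j$. Equivalently, it is nonempty, none of its members has left, and it avoids $S_{j-1}$.

**Lemma 3.** After every event, the following statements hold.

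1. $|S_j|\le m_{j+1}$.
2. The active sets of all levels are pairwise disjoint. Each active set $B$ of level $j$ satisfies $\nu_j(\theta)^2\le\alpha\|\theta\|_B^2$.
3. If $S_j\ne V$, level $j$ has at least $m_j$ active sets. Consequently, $S_j=V$ whenever $m_j\ge n$.

*Proof.* We have $|T_j|\le(1+6k)m_j\le7km_j$ and $\sum_{a\le j}m_a\le\frac87m_j$. This proves (1).

Live sets of one level are disjoint by construction, and active sets of different levels lie in different layers.

Let $s$ be the current event, let $i\in V\setminus S_j$, and let $B$ be a live set of level $j$, created at event $s'>s-m_j$. Agent $i$ joined no later than event $s-m_j$, so it was present at $s'$. Every set of level $j$ that was live at $s'$ was created after event $s-2m_j$, and therefore does not contain $i$. Thus $i$ belonged to the set from which $B$ was selected. Now (5) proves (2).

If such an agent $i$ exists, then $s>m_j$, and level $j$ has exactly $3m_j$ live sets, all nonempty. At most $m_j$ of them have lost a member. By (1), at most $m_j$ meet $S_{j-1}$. At least $m_j$ are therefore active. None contains $i$, so $n>m_j$. This proves (3). $\square$

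**Links.** Keep the agents of each layer in a numbered list, and do the same for the active sets of each level. A new entry is appended to its list. When an entry is removed, the last entry fills the vacancy.

Two active sets of the same level are *adjacent*, written $B\sim B'$, if their positions are adjacent in $H$. For $j\ge1$, the agent $i$ at position $x$ of $\Lambda_j$ is assigned the active set $B(i)$ at position $\lceil x/b^2\rceil$ of level $j-1$. This set exists by Lemma 3, since $x\le b^2m_{j-1}$ and $S_{j-1}\ne V$.

With $\kappa=1+\delta+b^2$, define

$$
L=\frac1\kappa\Big(Q_{S_0}+\sum_{B\sim B'}Q_{B\cup B'}+\sum_{i\in V\setminus S_0}Q_{B(i)\cup\{i\}}\Big), \tag{6}
$$

where each adjacent pair is counted once.

The analysis compares an arbitrary $p$ with a vector that follows one maneuver on each layer. Let $\ell$ be the least index with $S_\ell=V$. Given $\theta_0,\dots,\theta_\ell$, define the *layered vector* $\bar p$ by $\bar p_i=U_i\theta_j$ for $i\in\Lambda_j$. For $j<\ell$, put

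$$
\eta_j=\theta_{j+1}-\theta_j,\qquad a_j=\sqrt{m_j}\,\nu_j(\eta_j).
$$

Let $g_j$ equal $U\eta_j$ outside $S_j$ and zero on $S_j$. Then

$$
\bar p=U\theta_0+\sum_{j<\ell}g_j. \tag{7}
$$

**Lemma 4.** For every $p$, there is a layered vector $\bar p$ such that

$$
\|p-\bar p\|^2+\sum_{j<\ell}a_j^2\le C\,p^\top Lp .
$$

*Proof.* For each set $X$, fix a best fit $\phi_X$ and write $r_X^2=p^\top Q_Xp$. Take $\theta_0=\phi_{S_0}$. For $j<\ell$, let $\theta_{j+1}$ be the mean of $\phi_B$ over the active sets of level $j$.

Let $B$ be such a set, and let $X\supseteq B$. Both $\phi_B$ and $\phi_X$ have residual at most $r_X$ on $B$, so $\|\phi_B-\phi_X\|_B\le2r_X$. Lemma 3(2) gives

$$
\nu_j(\phi_B-\phi_X)\le2\sqrt\alpha\,r_X. \tag{8}
$$

In particular, $\nu_j(\phi_B-\phi_{B'})\le4\sqrt\alpha\,r_{B\cup B'}$ whenever $B\sim B'$.

Let $F$ be an anchor set of $V\setminus S_j$. Then $\nu_j(\theta)^2\le\alpha\|\theta\|_F^2\le\alpha k\,\nu_j(\theta)^2$. Applying Lemma 2 to the vectors $(U\phi_B)_F$ gives

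$$
\sum_B\nu_j(\phi_B-\theta_{j+1})^2\le C\sum_{B\sim B'}r_{B\cup B'}^2, \tag{9}
$$

where both sums are over level $j$.

For $i\in\Lambda_{j+1}$, use (8) with $X=B(i)\cup\{i\}$. Since $i\notin S_j$,

$$
\|p_i-U_i\theta_{j+1}\|\le(1+2\sqrt\alpha)\,r_X+\nu_j(\phi_{B(i)}-\theta_{j+1}). \tag{10}
$$

Each active set is assigned to at most $b^2$ agents. Square (10), sum over all agents outside $S_0$, apply (9), and add $r_{S_0}^2$. This gives $\|p-\bar p\|^2\le C\,p^\top Lp$.

Finally, an active set $B$ of level $j<\ell$ lies in $\Lambda_j$. Since $\phi_B$ is a best fit, $\|\phi_B-\theta_j\|_B\le2\|(p-\bar p)_B\|$. Hence

$$
\nu_j(\eta_j)\le\nu_j(\theta_{j+1}-\phi_B)+2\sqrt\alpha\,\|(p-\bar p)_B\|. \tag{11}
$$

Square (11) and sum over the at least $m_j$ active sets of level $j$, and then over $j$. The first terms are bounded by (9). The second terms sum to at most $C\|p-\bar p\|^2$, because the active sets are disjoint. $\square$

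The next lemma shows that no sparse Laplacian can penalize a layered vector much more strongly.

**Lemma 5.** Every $L'\in\mathcal L_\Delta$ and every layered vector satisfy

$$
\bar p^\top L'\bar p\le3b\Delta\sum_{j<\ell}a_j^2 .
$$

*Proof.* Suppose that $g$ vanishes on a set $S$ and agrees with a member of $\varPi$ outside $S$. Let $\partial S$ be the set of agents outside $S$ that have an $L'$-neighbor in $S$.

The vector $g$ differs from a member of $\varPi$ by a vector supported on $S$. Hence $L'g$ is supported on $S\cup\partial S$. Since $(L')^2\preceq L'$,

$$
\|L'g\|^2\le g^\top L'g\le\|g_{\partial S}\|\,\|L'g\|.
$$

It follows that

$$
\|L'g\|^2\le g^\top L'g\le\|g_{\partial S}\|^2. \tag{12}
$$

Now let $j\le l<\ell$. The vector $g_l$ vanishes on $S_j$, and $|\partial S_j|\le\Delta bm_j$. Applying (12) to $g_j$ gives

$$
|g_l^\top L'g_j|\le\|(g_l)_{\partial S_j}\|\,\|(g_j)_{\partial S_j}\|\le\Delta bm_j\,\nu_l(\eta_l)\,\nu_j(\eta_j)=\Delta b\,b^{-(l-j)/2}a_ja_l .
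$$

Since $b\ge8$,

$$
\sum_{j,l}b^{-|l-j|/2}a_ja_l\le\Big(1+\frac2{\sqrt b-1}\Big)\sum_ja_j^2\le3\sum_ja_j^2. \tag{13}
$$

The claim follows from (7) and $L'U\theta_0=0$. $\square$

**Theorem 1.** Under Assumption 1, consider any maneuver family (1) and any sequence of events. After each event, the Laplacian (6) has the following properties.

1. $L\in\mathcal L_{\Delta_0}$ with $\Delta_0=O(k^2)$, and the event has changed at most $C\log N$ blocks $L_{ij}$.
2. $L'\preceq C\Delta L$ for every $\Delta\ge1$ and every $L'\in\mathcal L_\Delta$.
3. $Q_V\preceq C\mu L$. In particular, $\ker L=\varPi$, and every nonzero eigenvalue of $L$ is at least $1/(C\mu)\ge1/(Cn)$.

*Proof.* **Part 1.** An agent occurs either in $Q_{S_0}$ or in its own assignment term. It belongs to at most one active set, through which it occurs in at most $\delta+b^2$ further terms. Each term is a projector that annihilates $\varPi$, so $0\preceq L\preceq I$ and $L\varPi=0$. The number of neighbors of an agent is at most $b+(\delta+2)k+b^2$.

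In one event, each $T_j$ changes by at most $6k+2$ agents. These are the agent that joins or leaves, one agent whose joining event exits its window, and the members of three new and three old sets. The layer of an agent is the least $j$ for which it belongs to $T_j$. Thus at most $(6k+2)(J+1)$ agents enter, leave or change a layer.

Each of these agents deactivates at most one set, at its old level, and activates at most one, at its new level. In addition, three sets are created and at most three expire at each level. There are therefore at most $C(J+1)$ list operations.

A list operation changes at most two positions. Each position occurs in at most $\delta+b^2$ terms, and each term involves at most $b$ agents. Including the term $Q_{S_0}$, at most $C\log N$ blocks change.

**Part 2.** Given $p$, take $\bar p$ from Lemma 4. By $0\preceq L'\preceq I$ and Lemma 5,

$$
p^\top L'p\le2\|p-\bar p\|^2+2\bar p^\top L'\bar p\le2\|p-\bar p\|^2+6b\Delta\sum_ja_j^2\le C\Delta\,p^\top Lp .
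$$

**Part 3.** Call an index $j<\ell$ *small* if $m_{j+1}\le n/(2\mu)$. For such $j$, (3) gives $\|\theta\|_{S_j}^2\le\frac12\|\theta\|_V^2$. Hence $\|\theta\|_V^2\le2n\,\nu_j(\theta)^2$, and

$$
\|U_i\theta\|^2\le2\mu\,\nu_j(\theta)^2\qquad\text{for all }i\in V. \tag{14}
$$

For small $j$, put $g_j'=g_j-U\eta_j$, which is supported on $S_j$. If $j\le l$ are both small, (14) gives $|g_j'^\top g_l'|\le2\mu b\,b^{-(l-j)/2}a_ja_l$. By (13),

$$
\Big\|\sum_{j\text{ small}}g_j'\Big\|^2\le6b\mu\sum_ja_j^2 .
$$

Every other index satisfies $n/m_j<2b\mu$ and $\|g_j\|\le\sqrt{n/m_j}\,a_j$. The numbers $n/m_j$ decrease geometrically, so the Cauchy–Schwarz inequality gives

$$
\Big\|\sum_{j\text{ not small}}g_j\Big\|^2\le3b\mu\sum_ja_j^2 .
$$

By (7), these two sums together differ from $\bar p$ by a member of $\varPi$. Lemma 4 now yields $p^\top Q_Vp\le C\mu\,p^\top Lp$. $\square$

**Corollary 1.** In the setting of Theorem 1, let $L'\in\mathcal L_\Delta$ and choose any set of leaders.

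1. Each ordered eigenvalue of $L$ is at least $1/(C\Delta)$ times the corresponding eigenvalue of $L'$. The same holds for $L_{ff}$ and $L'_{ff}$.
2. If no nonzero member of $\varPi$ vanishes on all leaders, then $L_{ff}\succ0$.
3. If $L'_{ff}\succ0$, then $L_{ff}^{-1}\preceq C\Delta\,(L'_{ff})^{-1}$.

*Proof.* The inequality in Theorem 1(2) passes to principal submatrices and to ordered eigenvalues, and it is reversed by inversion. Statement (2) follows from $L\succeq0$ and $\ker L=\varPi$. $\square$

With stationary leaders and unit white noise on the followers, the stationary error covariance is $\frac12L_{ff}^{-1}$. Corollary 1 therefore covers convergence speed and noise amplification together. The competitor may be optimized for the chosen leaders and criterion, whereas $L$ depends on neither.

**Remark 1.** Spectral sparsification (Batson et al., 2012) approximates one given matrix using few edges on average. Theorem 1 bounds the degree of every agent and dominates all of $\mathcal L_\Delta$. It cannot be obtained by approximating $Q_V$, because bounded-degree approximations of $Q_V$ within a constant factor need not exist (Section 4.2).

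**Remark 2.** The constants are large and have not been optimized. If Lemma 1 is replaced by a choice of rows of maximum volume, Cramer's rule permits $\alpha=dk$. The constants in Theorem 1 are then polynomial in $k$.

### 3.3 Agent Joining and Leaving Protocol

Algorithm 1 collects the steps of the construction.

> **Algorithm 1. Update after one event**
>
> 1. Announce the event and update $V$.
> 2. At each level, retire the sets that are no longer live and create three anchor sets by Lemma 1.
> 3. Update the layers, the active sets and their lists.
> 4. For each term $Q_X$ that leaves or enters (6), the remaining agents of $X$ subtract or add their blocks of $Q_X/\kappa$.

Every weight is computed from the data of neighboring agents, and no eigenvalue problem or semi-definite program is solved. The searches in step 2 do involve the whole team. Theorem 1 counts weight changes and does not bound the number of messages.

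If the eccentricity is bounded, most levels can be omitted.

**Theorem 2.** Under Assumption 1, fix $\mu_0\ge1$. There is a deterministic protocol that maintains $L\in\mathcal L_C$ and changes at most $C\log(2\mu_0)$ blocks per event. Whenever the current eccentricity is at most $\mu_0$, it guarantees

$$
Q_V\preceq C\mu_0L,
$$

regardless of the earlier configurations.

*Proof.* **Truncated copies.** Let copy $0$ be the collection of terms in (6). For $h\ge1$, form copy $h$ using only the levels $j\ge h$, with $S_{h-1}=\emptyset$. In place of the term $Q_{S_h}$, assign the agent at position $x$ of $\Lambda_h$ to the active set at position $\lceil x/b^2\rceil$ of level $h$, whenever that set exists. Lemma 3 holds for each copy, with the same proof.

Put $n_0=0$ and $n_h=2\mu_0m_{h+1}$ for $h\ge1$. Call copy $h$ *needed* when $n_h\le n<n_{h+1}$. Let $E$ be the sum of $p^\top Q_Xp$ over the terms of the needed copy. We claim that $p^\top Q_Vp\le C\mu_0E$ whenever $\mu\le\mu_0$.

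For $h=0$, this is Theorem 1(3). For $h\ge1$, we have $|S_h|\le n/(2\mu_0)$. Thus (14) holds for $j=h$, and all assigned sets exist by Lemma 3(3). Define $\theta_{h+1},\dots,\theta_\ell$ as in Lemma 4, and set $\theta_h=\theta_{h+1}$. Inequalities (9)–(11) give

$$
\|(p-\bar p)_{V\setminus S_h}\|^2+\sum_{h<j<\ell}a_j^2\le CE .
$$

For $i\in S_h$, (14) shows that (10) holds with $j=h$ after its right-hand side is multiplied by $\sqrt{2\mu_0}$. Hence $\|(p-\bar p)_{S_h}\|^2\le C\mu_0E$. Finally,

$$
\|\bar p-U\theta_h\|^2=\Big\|\sum_{h<j<\ell}g_j\Big\|^2\le\Big(\sum_{j>h}\frac n{m_j}\Big)\sum_{h<j<\ell}a_j^2\le C\mu_0E .
$$

This proves the claim.

**Changing copies.** We use gradual rebuilding (Overmars, 1983). Call copy $h$ *wanted* when $n_h/2\le n\le2n_{h+1}$. At each event, proceed as follows for every copy.

- Remove the installed terms that no longer belong to the copy.
- If the copy is wanted, install its new terms and up to $K$ other missing terms.
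- If it is not wanted, remove up to $K$ further installed terms.

A copy has at most $Cn$ terms, and $n$ changes by one per event. Between a time when copy $h$ is not wanted and a time when it is needed, at least $n_{h+1}/C$ events occur. The same holds between a time when it is wanted and a time when $n\notin[n_h/4,\,4n_{h+1}]$.

Hence, for a sufficiently large $K$ depending only on $k$, a copy is completely installed when needed and is absent outside this interval. At most three copies are present at once.

While copy $h$ is present, Lemma 3(3) shows that only $O(\log(2\mu_0))$ levels affect its terms. The count in Theorem 1(1) therefore gives at most $C\log(2\mu_0)$ changes per event.

Let $L$ be the sum of all installed terms, divided by a constant that bounds the number of terms containing any one agent. Then $L\in\mathcal L_C$. The incomplete copies are positive semi-definite, so the claim gives $Q_V\preceq C\mu_0L$. $\square$

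**Remark 3.** Suppose that $\mu\le\mu_0$ throughout and that updates are instantaneous. Under $\dot p=-Lp$, the shape error $W=p^\top Q_Vp$ satisfies $\dot W\le-2W/(C\mu_0)$ between events. By (4), a departure cannot increase $W$. An arrival increases it by at most the newcomer's squared deviation from a current best fit. These bounds require no dwell time between events.

The protocol can also be confined in space. Give each agent a nominal position $\tilde p_i\in\mathbb R^d$ and fix $\rho>0$. Run Algorithm 1 separately in each cube $\rho(z+[0,2)^d)$, $z\in\mathbb Z^d$, counting only the events in that cube. Let $L^\rho$ be $2^{-d}$ times the sum of the resulting Laplacians.

**Corollary 2.** Suppose that Assumption 1 holds within each cube, with $N$ bounding its population. Then $L^\rho\in\mathcal L_C$, and its links have nominal length at most $2\sqrt d\,\rho$. An event involves only $2^d$ cubes and changes at most $C\log N$ blocks.

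Moreover, let $L'=\sum_aL'_a\preceq I$, where each $L'_a\succeq0$ annihilates $\varPi$ and is supported on a set $X_a$ of nominal diameter at most $\rho$. If every agent shares these sets with at most $\Delta\geq1$ other agents in total, then

$$
L'\preceq C\Delta L^\rho .
$$

In particular, $\ker L^\rho=\varPi$ whenever some such $L'$ has kernel $\varPi$.

*Proof.* Every agent lies in $2^d\le2^k$ cubes, which gives the first assertions.

Assign each $X_a$ to one cube that contains it. The terms assigned to a cube sum to a matrix between $0$ and $I$, of degree at most $\Delta$, that annihilates the shape space of that cube. Apply Theorem 1(2) in each cube and add the inequalities. $\square$

This comparison class includes every normalized sum of the triplet terms of He and Jing (2026a) over triplets of diameter at most $\rho$.

## 4. Examples

Two analytic examples show the gain over local attachment and the sharpness of Theorem 1.

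### 4.1 Comparison with Attachment to Two Adjacent Agents

Consider non-uniform scaling with $R=I_d$ and $\tilde p_i=i\,1_d$, $i=1,\dots,n$. Here $\mu<4$. Theorem 2, with $\mu_0=4$, gives a convergence rate and a number of changes per event that are independent of $n$.

Suppose instead that the team is grown from one edge by linking each newcomer to two adjacent agents, as in the joining rule of He and Jing (2026b). Allow any arrival order, any link lengths and any weights with $0\preceq L'\preceq I$ and $\ker L'=\varPi$.

The resulting graph has treewidth at most two. Deleting at most three agents therefore splits the others into two mutually nonadjacent parts, each of size at most $2n/3$ (Robertson and Seymour, 1986). Let $S$ be one part. Let $g_i$ be zero on $S$ and the first coordinate vector elsewhere. By (12), $g^\top L'g\le3$.

On the other hand, $g^\top Q_Vg$ is at least a constant multiple of $n$ for large $n$. Indeed, suppose that an affine function of $i$ is within $1/4$ of $0$ on a fixed fraction of the indices, and within $1/4$ of $1$ somewhere. It then lies in $(1/4,3/4)$ on a fixed fraction of the indices.

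The smallest nonzero eigenvalue of $L'$ is thus $O(1/n)$, whatever neighbors and weights are chosen.

### 4.2 A Formation with One Distant Agent

Let $d=1$, $U_i=[1,\ x_i]$, and let $n\ge3$ be odd. Place one agent $o$ at $x_o=a$, where $1\le a^2\le n$. Place half of the other agents at $1$ and half at $-1$. Direct calculation gives

$$
(Q_V)_{oo}=\frac{n-1}{n+a^2}\ge\frac13,\qquad \frac{a^2}2\le\mu\le7a^2 .
$$

Let $g$ agree with $x$ except that $g_o=0$. Then $g^\top Q_Vg=a^2(Q_V)_{oo}\ge a^2/3$. However, (12) gives $g^\top L'g\le\Delta$ for every $L'\in\mathcal L_\Delta$. If $\ker L'=\varPi$, its smallest nonzero eigenvalue is therefore at most

$$
\frac{3\Delta}{a^2}\le\frac{21\Delta}{\mu}.
$$

Hence the order $1/\mu$ in Theorem 1(3) cannot be improved at bounded degree.

Now take $a^2=n$. The matrix $Q_V$ belongs to $\mathcal L_{n-1}$, and $Q_V\preceq KL$ with $L\in\mathcal L_{\Delta_0}$ forces $K\ge n/(3\Delta_0)$. Thus no bounded-degree construction can replace the factor $\Delta$ in Theorem 1(2) by $o(\Delta)$.

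## 5. Conclusion

For any linear shape space containing the translations, a single bounded-degree Laplacian dominates all normalized positive semi-definite Laplacians of degree $\Delta$, up to a factor $O(\Delta)$. With unrestricted links and team-wide maximum searches, it can be maintained under arbitrary joining and leaving with $O(\log N)$ weight changes per event. Bounded eccentricity permits a constant convergence rate with a constant number of changes. Whether the logarithm is necessary in general remains open, as does the treatment of individually forbidden or failed links.

## References

Agarwal, P.K., Har-Peled, S., and Yu, H. (2008). Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 39, 38–58.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 97–114.

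Batson, J., Spielman, D.A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 1704–1721.

Businger, P. and Golub, G.H. (1965). Linear least squares solutions by Householder transformations. *Numerische Mathematik*, 7, 269–276.

Dinitz, M., Schapira, M., and Valadarsky, A. (2017). Explicit expanding expanders. *Algorithmica*, 78, 1225–1245.

He, T. and Jing, G. (2025). Distributed non-uniform scaling control of multi-agent formation via matrix-valued constraints. arXiv:2508.02289.

He, T. and Jing, G. (2026a). Distributed non-uniform scaling control of multi-agent formation with dynamic agent joining. arXiv:2605.29191.

He, T. and Jing, G. (2026b). Laplacian spectral shaping for non-uniform scaling formation control of open multi-agent systems. arXiv:2607.16709.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4), 439–561.

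Li, H., Chen, H., Wang, X., Li, Z., and Shen, L. (2026). Distributed framework construction for affine formation control. *IEEE Transactions on Automatic Control*, 71(1), 243–258.

Li, Z., Leus, G., and Rajan, R.T. (2025). Fast multiagent formation stabilization with sparse universally rigid frameworks. arXiv:2508.18483.

Lin, Z., Wang, L., Han, Z., and Fu, M. (2014). Distributed formation control of multi-agent systems using complex Laplacian. *IEEE Transactions on Automatic Control*, 59(7), 1765–1777.

Lin, Z., Wang, L., Chen, Z., Fu, M., and Han, Z. (2016). Necessary and sufficient graphical conditions for affine formation control. *IEEE Transactions on Automatic Control*, 61(10), 2877–2891.

Overmars, M.H. (1983). *The Design of Dynamic Data Structures*. Springer.

Pandurangan, G., Robinson, P., and Trehan, A. (2016). DEX: Self-healing expanders. *Distributed Computing*, 29(3), 163–185.

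Robertson, N. and Seymour, P.D. (1986). Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7(3), 309–322.

Xiao, F., Yang, Q., Zhao, X., and Fang, H. (2022). A framework for optimized topology design and leader selection in affine formation control. *IEEE Robotics and Automation Letters*, 7(4), 8627–8634.

Yang, Q., Cao, M., and Anderson, B.D.O. (2019). Growing super stable tensegrity frameworks. *IEEE Transactions on Cybernetics*, 49(7), 2524–2535.

Zhang, Z. and Zha, H. (2004). Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM Journal on Scientific Computing*, 26(1), 313–338.

Zhao, S. (2018). Affine formation maneuver control of multiagent systems. *IEEE Transactions on Automatic Control*, 63(12), 4140–4155.
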